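\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An independence property of the G/M/1 queue and its extension to non-exponential service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oz, Adan and Haviv showed that in the G/M/1 queue, the queue length and the residual inter-arrival time at a departure are independent. We study how far this extends among stable first come first served queues in which waiting occurs and the inter-arrival times have a non-exponential density. We construct queues with non-exponential service, including phase-type ones, for which the independence is exact, and we characterize all such queues by their sojourn time transform. They exist only if the inter-arrival transform continues meromorphically to the plane and omits a value on a half-plane containing the closed left half-plane. Consequently, for gamma, Weibull, lognormal, uniform and hyperexponential inter-arrival times, among others, the independence characterizes exponential service.
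\end{abstract}

\section{Introduction}

Observe a stable G/G/1 queue just after a departure in steady state. Let $N$ be the number of customers left behind and let $R$ be the time until the next arrival. For exponential service times, Oz, Adan and Haviv \cite[Theorem~3]{OAH} prove that $N$ and $R$ are independent. This is the step that turns their rate balance principle into the geometric law of $N$, and they go on to identify the law of $R$ \cite[Theorems~4 and~6]{OAH}. Their proof uses exponential service to pass to a preemptive last come first served regime. We ask whether, under first come first served (FCFS), this assumption can be weakened. The independence is trivial if arrivals are Poisson or if nobody waits. We exclude these two cases, and we assume that inter-arrival times have a density.

The assumption can indeed be weakened. For a suitable arrival process, one may round a fraction of the exponential service times up to the next integer without disturbing the independence. There are also examples with shifted exponential inter-arrival times, and examples in which both distributions are of phase type. On the other hand, every example is tied closely to the G/M/1 queue. Its sojourn time transform is that of an exponential distribution, multiplied by an analytic function of the inter-arrival transform. The law of $R$ then keeps the form found in \cite{OAH}, while $N$ is geometric only if service is exponential. For most standard inter-arrival distributions there is no example at all, so for them the result of \cite{OAH} cannot be improved. We are not aware of earlier examples of this kind, or of an earlier converse.

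Section~\ref{main} states the characterization and gives two examples. Section~\ref{prel} collects some transform identities. In Section~\ref{GG1} we find the law of $R$ and a local criterion for independence. The criterion is made global in Section~\ref{ME} for rational inter-arrival transforms, where the phase-type examples are also constructed, and in Section~\ref{NR} for non-rational ones. Section~\ref{summ} summarizes and says what is left open.

\section{The independence property}\label{main}

Consider a FCFS single server queue with independent i.i.d.\ sequences of inter-arrival and service times. A generic inter-arrival time $A$ has cumulative distribution function (CDF) $G$, Laplace--Stieltjes transform (LST) $G^*$ and finite mean $1/\lambda$. A generic service time $B>0$ has CDF $F$. \emph{Throughout the paper we assume that}
\begin{equation}\label{standing}
G \text{ has a density } g,\quad G \text{ is not exponential},\quad \E B<1/\lambda,\quad \Pr(B>A)>0 .
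\end{equation}

Tag a customer in steady state. Let $W$ and $T=W+B$ be her waiting and sojourn times. Let $S_n$ be the time from her arrival to the $n$th later arrival, with $S_0=0$. Under FCFS, $T$ is independent of $(S_n)$, and
\[
N=\max\{n:S_n\le T\},\qquad R=S_{N+1}-T>0 .
\]
As in \cite{OAH}, $D_{\theta,G}$ is the CDF of $A-Y$ given $A\ge Y$, where $Y\sim\exp(\theta)$ is independent of $A$. If $T\sim\exp(\theta)$, then by the lack of memory $N$ is geometric, $R\sim D_{\theta,G}$, and the two are independent. Write $H_\theta=\{s\in\C:\re s<\theta\}$.

\begin{theorem}\label{char}
Suppose that $F$ is not exponential. Then $N$ and $R$ are independent if and only if $G^*$ extends to a meromorphic function on $\C$ and
\begin{equation}\label{form}
\E e^{sT}=\frac{\theta}{\theta-s}\,\psi(G^*(s)),\qquad s\in H_\theta,
\end{equation}
for some $\theta>0$ and some non-constant $\psi$ that is analytic on $G^*(H_\theta)\cup\{|w|>1\}\cup\{\infty\}$. In that case:
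\begin{enumerate}
\item[(i)] $R\sim D_{\theta,G}$, and $N$ is not geometric;
\item[(ii)] $G^*$ omits a finite value on $H_\theta$;
\item[(iii)] if $G^*$ is not rational, it omits the value $0$ there, and $\psi(1/z)$ extends to an entire function of $z$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{rigid}
Under each of the following conditions, $N$ and $R$ are independent if and only if $F$ is exponential.
\begin{enumerate}
\item[(a)] $G^*$ has no meromorphic extension to $\C$. This includes the case where $\E e^{xA}=\infty$ for all $x>0$.
\item[(b)] $g$, extended by zero to $t<0$, is absolutely continuous on $\mathbb R$ with an integrable derivative.
\item[(c)] $g$ is bounded and non-increasing on $(0,\infty)$.
\item[(d)] $G^*$ is rational of even degree.
\item[(e)] $G^*$ is not rational and has a zero on the imaginary axis.
\end{enumerate}
\end{corollary}

Subject to \eqref{standing}, these conditions cover all gamma, Weibull, lognormal, Pareto, uniform and hyperexponential distributions. Both proofs are completed at the end of Section~\ref{NR}. We first show that the case described in Theorem~\ref{char} does occur.

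\begin{example}\label{round} {\bf Rounded service times}\\
Let $X\sim\exp(\mu)$. It is classical that $\lceil X\rceil$ and $\lceil X\rceil-X$ are independent, and that the latter has density $\mu e^{\mu t}/(e^\mu-1)$ on $(0,1)$; see \cite{ST}. Give $A$ this density. Then $\lceil X\rceil-A\sim\exp(\mu)$ when $A$ is independent of $X$. Let
\[
B=\lceil X\rceil\ \text{ with probability } q,\qquad B=X\ \text{ with probability } 1-q,
\]
where $0<q<1$. The queue is stable if $\mu(1-q)>\lambda$, for instance if $\mu=3$ and $q=1/2$.

Now $B-A$ is distributed as $X-JA$, where $J$ is an independent Bernoulli variable with mean $1-q$. So $W$ is the waiting time of a G/M/1 queue with inter-arrival time $JA$, and $W+X\sim\exp(\theta)$ for some $\theta>0$. If the tagged service time is not rounded, then $T\sim\exp(\theta)$. If it is rounded, then $T>S_1$ and $T-S_1\sim\exp(\theta)$. In both cases $R\sim D_{\theta,G}$, independently of $N$. Hence $N$ and $R$ are independent, and $N$ is the sum of a geometric and a Bernoulli variable.
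\end{example}

\begin{example}\label{shift} {\bf Shifted exponential inter-arrival times}\\
Let $A$ be a constant $c>0$ plus an $\exp(\gamma)$ variable. Take $\mu>\lambda$ and $p>0$ with $p(\gamma+\mu)<(1+p)\gamma e^{-\mu c}$. Then
\[
F(dt)=(1+p)\mu e^{-\mu t}dt+\frac{p\mu}{\gamma}\Big(\delta_c(dt)-(\gamma+\mu)e^{-\mu(t-c)}1_{\{t>c\}}dt\Big)
\]
is a probability distribution, and on the imaginary axis
\[
\E e^{s(B-A)}=\frac{\mu}{\mu-s}\big((1+p)G^*(s)-p\big).
\]
This is the transform of $B-A$ in Example~\ref{round}, with the negative weight $q=-p$. The queue satisfies \eqref{standing}, and $N$ and $R$ are independent by Theorem~\ref{BV} below.
\end{example}

\section{Preliminaries}\label{prel}

From now on we abbreviate $G^*$ to $f$, and put
\[
M(s)=\E e^{sT},\qquad \beta(s)=\E e^{sB},\qquad e_\theta(s)=\frac{\theta}{\theta-s},\qquad L_\eta=\{\re s=\eta\}.
\]
Since $G$ has a density, $f(s)\to0$ as $|s|\to\infty$ in $\re s\ge0$, and $|f(x+iy)|<f(x)$ for $x\ge0$, $y\ne0$. In particular, for $w\neq0$ and $\eta>0$, the equation $f(s)=w$ has finitely many roots in $\re s\ge\eta$. By \cite[(2)]{OAH},
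\begin{equation}\label{D}
D^*_{\theta,G}(s)=e_\theta(s)\,\frac{f(s)-\sigma}{1-\sigma},\qquad \sigma=f(\theta).
\end{equation}

The sojourn time is exponential if and only if $F$ is. One direction is classical. For the other, if $M=e_\theta$, then $W$, which is distributed as $(T-A)^+$, has transform $1-\sigma+\sigma e_\theta$. Hence $\beta(s)=\theta/(\theta-(1-\sigma)s)$.

Let $\theta_T=\sup\{x\ge0:M(x)<\infty\}$. Choose $\delta>0$ with $p=\Pr(B-A>\delta)>0$. Then $\Pr(W>n\delta)\ge p^n$, so $\theta_T<\infty$. By Landau's theorem \cite[Chapter~II, \S5]{Widder}, the transform of a positive measure is singular at the real point of its abscissa of convergence. Thus $M$ has no analytic continuation to a neighborhood of $\theta_T$.

Let $a_n=\Pr(N=n)$, and let $R_n^*$ be the LST of $R$ given $N=n$. Note that $a_0=\Pr(W=0)>0$. Put
\[
M_n(s)=\E\big[e^{s(T-S_n)};S_n\le T\big],\qquad \varphi(w)=\sum_{n\ge0}a_nw^{-n-1}.
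\]
Suppose that $\eta\ge0$ and $M(\eta)<\infty$. Then $|M_n(s)|\le M(\eta)f(\eta)^n$ for $\re s\le\eta$. Splitting $\E[e^{s(T-S_{n+1})};S_n\le T]$ according to whether $N>n$ or $N=n$ gives
\begin{equation}\label{rec}
f(s)M_n(s)=M_{n+1}(s)+a_nR_n^*(s),\qquad 0\le\re s\le\eta .
\end{equation}
If $N$ and $R$ are independent, then $R_n^*=R^*$, and summing \eqref{rec} yields
\begin{equation}\label{sum}
\frac{M(s)-\varphi(w)R^*(s)}{w-f(s)}=\sum_{n\ge0}w^{-n-1}M_n(s),\qquad s\in L_\eta,\quad |w|>f(\eta).
\end{equation}
The right hand side is bounded and analytic to the left of $L_\eta$.

When $\theta_T>0$, we use the following Cauchy integral. Fix a real $\xi_0>\theta_T$. For $0<\eta<\theta_T$ and a bounded function $k$ on $L_\eta$, oriented downwards, let
\[
\Pi_\eta[k](\xi)=\frac1{2\pi i}\int_{L_\eta}\frac{k(s)\,ds}{(s-\xi)(s-\xi_0)},\qquad \re\xi>\theta_T .
\]
This is zero if $k$ is bounded and analytic to the left of $L_\eta$. It is $(k(\xi)-k(\xi_0))/(\xi-\xi_0)$ if $k$ is bounded and analytic to the right of $L_\eta$.

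The next lemma serves to verify examples.

\begin{lemma}\label{lindley}
Let $\nu>\lambda$, and let $\theta\in(0,\nu)$ solve $\theta=\nu(1-f(\theta))$. Let $\omega(s)=\int e^{sx}\pi(dx)$, where $\pi$ is a finite signed measure on $[0,\infty)$ of mass one. Suppose that, for some constant $c$,
\[
\omega(s)\big(1-\beta(s)f(s)\big)=c\,e_\theta(s)\big(\nu(1-f(s))-s\big),\qquad s\in L_0 .
\]
Then $M=\beta\omega$.
\end{lemma}

\begin{proof}
By \eqref{D}, the right hand side equals $c\theta(1-D^*_{\theta,G}(s))$, which is the transform of a signed measure on $(-\infty,0]$. So $\pi$ and its convolution with the law of $B-A$ agree on $(0,\infty)$, and they have the same mass. This says that $\pi$ is invariant for Lindley's chain $x\mapsto(x+B-A)^+$. The chain converges in law to $W$ from every initial state \cite[Chapter~III]{Asm}. By bounded convergence, $\pi$ is the law of $W$.
\end{proof}

\section{The G/G/1 queueing model}\label{GG1}

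For exponential service, the law of $R$ is found in \cite{OAH}, and it agrees with the idle period law in \cite{ABP}. Related results at arbitrary instances are given in \cite{HK,NQ}. Here we show that independence alone determines the law of $R$, up to one parameter. No tail condition is imposed on $F$, so we first rule out heavy tails.

\begin{lemma}\label{light}
If $N$ and $R$ are independent, then $\theta_T>0$.
\end{lemma}

\begin{proof}
For $\xi>0$, let $u(t)=\E[e^{-\xi(A-t)}-R^*(\xi);A>t]$ for $t\ge0$, and $u(t)=0$ for $t<0$. This function is bounded and integrable, with Laplace transform
\[
\hat u(s)=\frac{f(s)-f(\xi)}{\xi-s}-R^*(\xi)\frac{1-f(s)}{s}.
\]
By independence,
\begin{equation}\label{orth}
\E u(T-S_n)=\E[e^{-\xi R}-R^*(\xi);N=n]=0,\qquad n\ge0 .
\end{equation}

\emph{Step 1.} We choose $\xi$ so that $|\hat u(s)|\ge c|s|$ near $0$ in $\re s\ge0$, for some $c>0$. This is immediate if $\hat u(0)\ne0$ for some $\xi$. Otherwise $R^*=f_e$, where $f_e(s)=\lambda(1-f(s))/s$, and then
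\[
\frac{\lambda\hat u(s)}{s}=f_e(\xi)\,\frac{1-f_e(s)}{s}+\frac{f_e(\xi)-f_e(s)}{\xi-s},\qquad
\frac{1-f_e(s)}{s}=\lambda\,\E\int_0^A(A-t)e^{-st}dt .
\]
The real part of the inner integral is bounded and harmonic in $\re s>0$, and equals $(1-\cos yA)/y^2$ at $s=iy$. It is therefore nonnegative. If $\E A^2=\infty$, Fatou's lemma gives $|\hat u(s)/s|\to\infty$ as $s\to0$. If $m_e=\lambda\E A^2/2$ is finite, then $\lambda\hat u(s)/s\to m_ef_e(\xi)-(1-f_e(\xi))/\xi$. Were this zero for all $\xi$, we would have $f(\xi)=1-\xi/(\lambda+\lambda m_e\xi)$. Since $f(\infty)=0$, $G$ would be exponential. So a suitable $\xi$ exists.

\emph{Step 2.} The function $f$ is $C^1$ on $\re s\ge0$, and $f'(0)=-1/\lambda$. Take $\delta>0$ such that $|\lambda f'(s)+1|<1/4$ for $|s|\le\delta$, $\re s\ge0$. Let $\chi$ and $\chi_0$ be smooth functions with values in $[0,1]$ and supports in $(-\delta,\delta)$, such that $\chi_0=1$ near $0$ and $\chi=1$ on the support of $\chi_0$. Let $k$ and $k_0$ be their inverse Fourier transforms, and put $g_0=g-k_0*g$.

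The Fourier transform $(1-\chi_0(y))f(iy)$ of $g_0$ has supremum norm less than one. By the spectral radius formula in $L^1(\mathbb R)$, $\|g_0^{*n}\|_1=O(r^n)$ for some $r<1$. Since $(1-\chi)\chi_0=0$, we have $(u-k*u)*g^{*n}=(u-k*u)*g_0^{*n}$, and this function is uniformly $O(r^n)$. Now \eqref{orth} and Fourier inversion give
\[
c_n:=\frac1{2\pi}\int\chi(y)\hat u(iy)M(iy)f(iy)^n\,dy=\E(k*u*g^{*n})(T)=O(r^n).
\]
So $C_0(w)=\sum_nc_nw^{-n-1}$ is analytic for $|w|>r$.

\emph{Step 3.} For $|w|>1$, $C_0$ coincides with the Cauchy integral
\[
C(w)=\frac1{2\pi i}\int_\Gamma\frac{p(\zeta)\,d\zeta}{w-\zeta},\qquad
p(f(iy))=\frac{\chi(y)\hat u(iy)M(iy)}{f'(iy)},
\]
where $\Gamma$ is the $C^1$ arc $f(iy)$, $-\delta\le y\le\delta$. All chords of $\Gamma$ are within $15$ degrees of the vertical. Hence $\Gamma$ cuts a small square centered at $1$ into a left and a right part, and $C=C_0$ on the right part. For $\zeta\in\Gamma$ near $1$ we have Plemelj's jump relation
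\[
C(\zeta-\eps)-C(\zeta+\eps)=\frac1{2\pi i}\int_\Gamma\frac{2\eps\,p(\zeta')\,d\zeta'}{(\zeta-\zeta')^2-\eps^2}\longrightarrow p(\zeta),\qquad \eps\downarrow0 .
\]
It holds uniformly, because $p$ is continuous, the kernel is $O(\eps/(|\zeta-\zeta'|^2+\eps^2))$, and the expression with $p\equiv1$ tends uniformly to $1$. So $C-C_0$ extends continuously from the left part to $\Gamma$, with boundary values $p$.

By the choice of $\delta$, $f$ maps a small right half-disc at $0$ into the left part. On this half-disc define
\[
\widetilde M(s)=f'(s)\,(C-C_0)(f(s))/\hat u(s).
\]
By Step 1, $\widetilde M$ is analytic and $O(1/|s|)$, and it has boundary values $M(iy)$ for $y\neq0$. By Morera's theorem, $s^2M(s)$ and $s^2\widetilde M(s)$ join to form an analytic function near $0$. This function vanishes to at least second order at $0$, since $M$ is bounded on the left. Thus $M$ continues analytically to a neighborhood of $0$, and $\theta_T>0$.
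\end{proof}

\begin{theorem}\label{resid}
Suppose that $N$ and $R$ are independent, and let $\theta=\theta_T$ and $\sigma=f(\theta)$. Then $R\sim D_{\theta,G}$. Moreover, $\varphi$ is analytic for $|w|>\sigma$ and singular at $\sigma$.
\end{theorem}

\begin{proof}
Analyticity follows from $a_n\le M_n(0)\le M(\eta)f(\eta)^n$, $0<\eta<\theta$. Put $X^\eta_w=\Pi_\eta[M/(w-f)]$ and $k_w=R^*/(w-f)$. By \eqref{sum},
\begin{equation}\label{Xout}
X_w^{\eta}(\xi)=\varphi(w)\,\frac{k_w(\xi)-k_w(\xi_0)}{\xi-\xi_0},\qquad |w|>f(\eta).
\end{equation}
Fix $\eta<\theta$ so close to $\theta$ that the simple root $\theta$ is the only root of $f=\sigma$ in $\re s\ge\eta$. For real $x<\theta$ close to $\theta$ and $w=f(x)$, the only root of $f=w$ in this half-plane is $x$. Move the line of integration from $L_\eta$ to $L_{\eta'}$, where $x<\eta'<\theta$, and apply \eqref{Xout} with $\eta'$. The residue at $x$ gives
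\begin{equation}\label{res}
\varphi(w)\,\frac{k_w(\xi)-k_w(\xi_0)}{\xi-\xi_0}-\frac{M(x)}{f'(x)(x-\xi)(x-\xi_0)}=X_w^\eta(\xi),\qquad w=f(x).
\end{equation}

Take any two real values of $\xi$ that exceed $\theta$ and differ from $\xi_0$. They give a linear system for $\varphi(f(x))$ and $M(x)$, whose coefficients and right hand sides are analytic at $x=\theta$. As $M$ is singular at $\theta$, the determinant vanishes there. This means that $(\xi-\theta)(k_\sigma(\xi)-k_\sigma(\xi_0))/(\xi-\xi_0)$ does not depend on $\xi$. Hence $k_\sigma(\xi)=c_1+c_2/(\xi-\theta)$. Since $R^*(\xi)\to0$ as $\xi\to\infty$, we have $c_1=0$. So $R^*$ is proportional to \eqref{D}, and therefore equal to it. Finally, if $\varphi$ were analytic at $\sigma$, then \eqref{res} would make $M$ analytic at $\theta$.
\end{proof}

Whenever independence is assumed below, we take $\theta=\theta_T$ and $\sigma=f(\theta)$, and define
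\begin{equation}\label{hpsi}
h(s)=\frac{M(s)}{e_\theta(s)},\qquad \psi(w)=\frac{w-\sigma}{1-\sigma}\,\varphi(w).
\end{equation}
The function $h$ is analytic on $H_\theta$, and $|h(s)|\le1+|s|/\theta$ for $\re s\le0$. The function $\psi$ is analytic for $\sigma<|w|\le\infty$, with $\psi(1)=1$ and $\psi(\infty)=a_0/(1-\sigma)$.

The next theorem is a local form of Theorem~\ref{char}. Continuation across the imaginary axis by means of half-plane transforms is also used in \cite{Kw}, for a different problem on random walks.

\begin{theorem}\label{local}
\begin{enumerate}
\item[(a)] Suppose that $N$ and $R$ are independent and $T$ is not exponential. Then $f$ extends meromorphically to $\C$, the function $\psi$ in \eqref{hpsi} is not constant, and
\begin{equation}\label{loc}
M(s)=e_\theta(s)\psi(f(s))\quad\text{whenever } |f(s)|>1 .
\end{equation}
\item[(b)] Suppose that $f$ extends meromorphically to $\C$, and that \eqref{loc} holds for some $\theta>0$ and some $\psi$ analytic for $1<|w|\le\infty$. Then $N$ and $R$ are independent, and $R\sim D_{\theta,G}$.
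\end{enumerate}
\end{theorem}

\begin{proof}
(a) Eliminating $R^*$ from \eqref{rec} with $n=0,1$ gives
\[
f\cdot(a_1M_0-a_0M_1)=a_1M_1-a_0M_2,\qquad 0<\re s<\theta .
\]
If $a_1M_0\equiv a_0M_1$, then \eqref{rec} reads $(f-a_1/a_0)M=a_0R^*$. The singularity of $M$ at $\theta$ forces $a_1/a_0=\sigma$. Then $M=e_\theta$ by Theorem~\ref{resid} and \eqref{D}, which is excluded. So the display continues $f$ meromorphically to $H_\theta$, and hence to $\C$. Formula \eqref{D} continues $R^*$, and \eqref{rec} remains valid on $H_\theta$.

The set $\{|f|>1\}$ is non-empty by Liouville's theorem. It lies in $\re s<0$, where $|M_n|\le1$. Iterating \eqref{rec} on this set gives $M=R^*\sum_na_nf^{-n-1}$, which is \eqref{loc}. If $\psi$ were constant, $T$ would be exponential.

(b) We show by induction that $M_n=e_\theta\psi_n(f)$ on $\{|f|>1\}$, with $\psi_n$ analytic for $1<|w|\le\infty$. For $n=0$ this is \eqref{loc}. Given the claim for $n$, put $\sigma=f(\theta)$, $c=\psi_n(\infty)$ and
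\[
\psi_{n+1}(w)=w\psi_n(w)-c(w-\sigma),\qquad K=fM_n-c\,e_\theta\,(f-\sigma).
\]
Then $\psi_{n+1}$ is analytic at $\infty$, and $K=e_\theta\psi_{n+1}(f)$ on $\{|f|>1\}$. This identity bounds $K$ where $|f|\ge2$, and the definition of $K$ bounds it on the rest of $\re s\le0$. By \eqref{rec} and \eqref{D},
\[
K-M_{n+1}=a_nR_n^*-c(1-\sigma)D^*_{\theta,G}\quad\text{on } L_0 .
\]
The left hand side is bounded and analytic in $\re s<0$. The right hand side is bounded and analytic in $\re s>0$, and tends to $0$ as $s\to+\infty$. By Liouville's theorem both sides vanish. This completes the induction, and shows that $R_n^*=D^*_{\theta,G}$ whenever $a_n>0$.
\end{proof}

It follows that Theorems 3 and 4 of \cite{OAH}, taken together, have a converse.

\begin{corollary}\label{geom}
If $N$ is geometric on $\{0,1,\dots\}$ and independent of $R$, then $F$ is exponential.
\end{corollary}

\begin{proof}
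Here $\varphi(w)=(1-c)/(w-c)$ for some $c$, and $c=\sigma$ by Theorem~\ref{resid}. So $\psi\equiv1$, and $T$ is exponential by Theorem~\ref{local}(a).
\end{proof}

\section{The ME/G/1 queueing model}\label{ME}

In this section the inter-arrival times are matrix-exponential (ME). That is, $f=P/Q$ with coprime real polynomials, where $Q$ is monic of degree $m>\deg P$. The poles of $f$ lie in $\re s<0$, the coefficient of $s^{m-1}$ in $P$ is $g(0)$, and $m\ge2$ by \eqref{standing}.

To pass from \eqref{loc} to \eqref{form}, we must show that $h$ takes a single value on the roots of $f=w$ in $H_\theta$, also when $|w|\le1$. The difficulty is that roots may leave $H_\theta$ and return as $w$ moves in from infinity. We show that along a suitable half-line, a strict majority of the relevant roots never leave.

\begin{theorem}\label{major}
Let $\theta>0$, let $h$ be analytic on $H_\theta$, and let $\psi$ be analytic for $1<|w|\le\infty$. If $h=\psi\circ f$ on $\{|f|>1\}$, then $\psi$ extends analytically to $f(H_\theta)$, and $h=\psi\circ f$ on $H_\theta$.
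\end{theorem}

\begin{proof}
Let $\Sigma$ be the finite set consisting of $0$, $\infty$ and the critical values of $f$. For $w\notin\Sigma$, call $\eta\in(0,\theta)$ \emph{admissible} if none of the $m$ roots of $f=w$ lies on $L_\eta$ and the number $j$ of roots in $H_\eta$ is positive.

\emph{Step 1.} Fix $w\notin\Sigma$ and an admissible $\eta$. We find a straight line through $w$ into which $f$ maps at most $2m-2$ points of $L_\eta$. The polynomial
\[
p(y)=(P-wQ)(\eta+iy)\,Q(\eta-iy)
\]
has degree $2m$, and equals $(f(\eta+iy)-w)|Q(\eta+iy)|^2$ for real $y$. Its first factor has a zero in the upper half-plane, because $j\ge1$. Its second factor has a zero in the lower half-plane. By the intermediate value theorem, $|p(y_0)|=|p(\bar y_0)|$ for some $y_0$ in the upper half-plane. So, for a suitable real $\alpha$, the real polynomial
\[
p_\alpha(y)=\frac{1}{2i}\Big(e^{-i\alpha}p(y)-e^{i\alpha}\,\overline{p(\bar y)}\Big)
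\]
vanishes at $y_0$. Its real zeros are the $y$ for which $f(\eta+iy)$ lies on the line $\ell_\alpha=w+e^{i\alpha}\mathbb R$.

This polynomial is not identically zero. Otherwise the bounded harmonic function $\im(e^{-i\alpha}(f-w))$ would vanish on $\re s\ge\eta$, and $f$ would be constant. By Hurwitz's theorem, a non-real zero survives small changes of $\alpha$. So we may assume in addition that $\ell_\alpha$ avoids the finite points of $\Sigma$ and, by Sard's theorem, that it is transversal to the curve $y\mapsto f(\eta+iy)$. Having a pair of non-real zeros, $p_\alpha$ has at most $2m-2$ real ones.

\emph{Step 2.} Each of the two half-lines of $\ell_\alpha$ that start at $w$ has $m$ lifts under $f$. These $2m$ simple real-analytic arcs lead from the roots of $f=w$ to the poles of $f$, which lie in $H_\eta$. They are disjoint apart from their end points, and they cross $L_\eta$ wherever they meet it.

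Each of the $2(m-j)$ lifts that start outside $H_\eta$ crosses $L_\eta$ at least once. Suppose that $d$ of the other $2j$ lifts leave $H_\eta$. Each of these crosses at least twice. By Step 1,
\[
2(m-j)+2d\le2m-2,
\]
so $d\le j-1$. Thus at least $j+1$ lifts stay in $H_\eta$, and more than $j/2$ of them lie over the same half-line. Along these lifts, the values of $h$ are real-analytic functions of the position on the half-line. They agree far out, by hypothesis, and hence they agree at $w$. So $h$ takes one value, denoted by $v(w,\eta)$, on a strict majority of the roots in $H_\eta$.

\emph{Step 3.} Let $\Omega$ be the set of $w\in f(H_\theta)\setminus\Sigma$ whose $m$ roots have distinct real parts. It is dense in $f(H_\theta)$. Indeed, if two branches of $f^{-1}$ had equal real parts on an open set, they would differ by a nonzero constant, and $f$ would be periodic.

For $w\in\Omega$, roots enter $H_\eta$ one at a time as $\eta$ grows. A strict majority of $j+1$ roots contains at least $j/2$ of the first $j$, so it meets every strict majority of those. Therefore $v(w,\eta)=v(w)$ is the same for all admissible $\eta$.

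Now take any $w_1\in f(H_\theta)\setminus\Sigma$ and an admissible $\eta$. Near $w_1$, the roots in $H_\eta$ are analytic functions $s_1(w),\dots,s_j(w)$. Apply Step 2 at a point where any two non-identical functions among the $h\circ s_i$ take different values. It shows that a strict majority of these functions are identical, so $v(w,\eta)$ is analytic near $w_1$. Hence $v$ extends from the dense set $\Omega$ to an analytic function on $f(H_\theta)\setminus\Sigma$, and it equals $\psi$ for $|w|>1$.

The identity $h=v\circ f$ extends from $\{|f|>1\}$ to the connected set $H_\theta\setminus f^{-1}(\Sigma)$. Since $f$ is an open map, $v$ is bounded near each point of $\Sigma\cap f(H_\theta)$, and these singularities are removable.
\end{proof}

\begin{theorem}\label{rational}
Let $f$ be rational of degree $m$.
\begin{enumerate}
\item[(a)] Suppose that $N$ and $R$ are independent for some non-exponential $F$. Then there is a $w\in(0,1)$ such that all $m$ roots of $f(s)=w$ have positive real parts. Moreover, $m$ is odd, $g(0)>0$, and $g$ is not monotone.
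\item[(b)] Suppose that, for some $w\in(0,1)$ and $\mu>\lambda$, all $m$ roots of $f(s)=w$ have real parts greater than $\mu$. Then, for every sufficiently small real $\eps\ne0$,
\begin{equation}\label{beta}
\beta(s)=\frac{\mu(f(s)-w)+\eps}{(\mu-s)(f(s)-w)+\eps f(s)}
\end{equation}
defines a non-exponential phase-type service distribution for which \eqref{standing} holds and $N$ and $R$ are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorems~\ref{local}(a) and~\ref{major}, $h=\psi\circ f$ on $H_\theta$, with $\psi$ non-constant and analytic on $f(H_\theta)$. For $w\ne0$, the coefficients of $P-wQ$ give
\begin{equation}\label{vieta}
\text{sum of the roots of } f=w\ \ =\ \ \text{sum of the poles of } f\ +\ g(0)/w .
\end{equation}

Assume first that every $w\ne0$ is attained in $\re s\le0$. Then $0$ is an isolated non-removable singularity of $\psi$, so all zeros of $P$ lie in $\re s\ge\theta$. Suppose that $g(0)>0$ and let $w\downarrow0$. Then $m-1$ roots approach the zeros of $P$, and by \eqref{vieta} the real part of the last root tends to $+\infty$. This contradicts the assumption. Suppose instead that $g(0)=0$. Then $f(s)=O(|s|^{-2})$, so all roots are $O(|w|^{-1/2})$ as $w\to0$. The bound on $h$ gives $\psi(w)=O(|w|^{-1/2})$, and the singularity is removable, again a contradiction.

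So there is a complex $w_1\neq0$ all of whose roots lie in $\re s>0$, and the same holds for $\bar w_1$. By \eqref{vieta}, $g(0)>0$ and $\re w_1>0$. For $v\in\{w_1,\bar w_1\}$, the zeros of $f-v$ lie to the right of $L_0$ and its poles lie to the left. Hence $\re(f'/(f-v))<0$ on $L_0$, that is,
\begin{equation}\label{arg}
\re\big(f'(iy)\,\overline{(f(iy)-v)}\big)<0,\qquad y\in\mathbb R .
\end{equation}
The left hand side is affine in $v$, so \eqref{arg} holds on the segment from $w_1$ to $\bar w_1$. As $v$ moves along this segment, which avoids $0$, no root crosses $L_0$. So all roots for $w=\re w_1>0$ lie in $\re s>0$, and this implies $w<1$.

Since $f'<0$ on $(0,\infty)$, exactly one of these roots is real, and it is simple. The others come in conjugate pairs, so $m$ is odd. Finally, $\arg(f(iy)-w)$ decreases from $0$ to $-m\pi$ as $y$ runs from $0$ to $\infty$. Thus $f(iy)$ is real for some $y>0$. A monotone $g$, being analytic, would be strictly decreasing. That would give $\im f(iy)=-\int_0^\infty g(t)\sin(yt)\,dt<0$ for all $y>0$.

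(b) With $V=P-wQ$, we have $\beta=(\mu V+\eps Q)/((\mu-s)V+\eps P)$. This function equals $1$ at $0$ and vanishes at $\infty$. Take $\mu'>\mu$ and a contour in $\re s>\mu'$ that surrounds the $m$ zeros of $V$. For small $\eps$, the denominator has $m$ zeros inside the contour and one simple real zero $\mu_\eps$, which tends to $\mu$. On the contour, $\beta(s)-\mu/(\mu-s)=O(\eps)$. By residues, $\beta$ is the transform of the real function
\[
c_\eps e^{-\mu_\eps t}+O(\eps)e^{-\mu't},\qquad t\ge0,
\]
where $c_\eps\to\mu$ and the bound is uniform in $t$. For small $\eps$ this is a strictly positive probability density. Its mean is close to $1/\mu<1/\lambda$, so \eqref{standing} holds. By \cite{OC}, a distribution is of phase type if it has a continuous positive density on $(0,\infty)$ and a rational LST with a unique pole of maximal real part. This applies here.

Let $\theta\in(0,\mu)$ solve $\theta=\mu(1-f(\theta))$. Put $c=(\mu+\eps/(1-w))^{-1}$ and
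\[
\omega(s)=c\,e_\theta(s)\Big(\mu-s+\frac{\eps f(s)}{f(s)-w}\Big).
\]
This rational function is bounded at $\infty$, has all its poles in $\re s>0$, and equals $1$ at $0$. It is therefore the transform of a finite signed measure of mass one on $[0,\infty)$. Direct substitution gives
\[
\beta\omega=c\,e_\theta\Big(\mu+\frac{\eps}{f-w}\Big),\qquad \omega(1-\beta f)=c\,e_\theta\,\big(\mu(1-f)-s\big).
\]
By Lemma~\ref{lindley}, $M=\beta\omega$. So \eqref{loc} holds with $\psi(v)=c(\mu+\eps/(v-w))$, and Theorem~\ref{local}(b) gives the independence. Since $M$ has poles at all $m\ge2$ zeros of $V$, counted with multiplicity, neither $T$ nor $F$ is exponential.
\end{proof}

\begin{example}\label{PH} {\bf A PH/PH/1 queue}\\
Let $g(t)=(8t^2-4t+1)e^{-t}/13$. This density is strictly positive, and it is of phase type by \cite{OC}. Here $\lambda=13/41$ and
\[
f(s)=\frac{s^2-2s+13}{13(1+s)^3}.
\]
The equation $f(s)=1/256$ is equivalent to $(s-15)(13s^2-22s+221)=0$. Its roots have real parts $15$, $11/13$ and $11/13$. So Theorem~\ref{rational}(b) applies for every $\mu\in(13/41,11/13)$. By part (a), three is the smallest possible degree for such an example.
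\end{example}

\begin{remark}
The root condition in part (a) is exact if $T$ is allowed to be any positive random time that is independent of the arrivals and has $\theta_T<\infty$. The proof of necessity used no other property of a non-exponential $T$, since $a_0>0$ is automatic for ME arrivals. For sufficiency, take $\theta>0$ smaller than the real parts of the roots. For small $\eps\ne0$, the function $e_\theta\cdot(1+\eps/(f-w))$ is proportional to the transform of a positive non-exponential density, and Theorem~\ref{local}(b) applies. The stronger condition in part (b) ensures that $T$ is a sojourn time.
\end{remark}

\section{The G/G/1 queueing model with a non-rational inter-arrival transform}\label{NR}

In this section $f$ is not rational. The counting argument of Theorem~\ref{major} is no longer available. Instead, we use the fact that finitely many roots crossing a line change a Cauchy integral only by a rational function.

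\begin{theorem}\label{entire}
Suppose that $f$ is not rational, $F$ is not exponential, and $N$ and $R$ are independent. Then $f$ has no zero in $H_\theta$, the function $\Psi(z)=\psi(1/z)$ extends to a non-constant entire function, and $h=\Psi(1/f)$ on $H_\theta$.
\end{theorem}

\begin{proof}
For $w\ne0$, choose $\eta\in(0,\theta)$ with $w\notin f(L_\eta)$, and consider the following functions of $\xi$:
\[
X_w=\Pi_\eta\Big[\frac{M}{w-f}\Big],\qquad Z_w=\Pi_\eta\Big[\frac{e_\theta}{w-f}\Big].
\]
For fixed $\eta$ they are jointly analytic in $\xi$ and $w$. We record three facts.
\begin{enumerate}
\item[(F1)] A change of $\eta$ changes $X_w$ and $Z_w$ by finitely many residues, and hence by rational functions of $\xi$.
\item[(F2)] $Z_w$ is not rational. Indeed, closing the contour to the right shows that it equals $e_\theta(\xi)/((w-f(\xi))(\xi-\xi_0))$ plus a rational function.
\item[(F3)] $X_w=\psi(w)Z_w$ for $|w|>1$. Indeed, by Theorem~\ref{resid} and \eqref{D}, the left hand side of \eqref{sum} equals
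\[
\frac{M-\psi(w)e_\theta}{w-f}+\frac{\varphi(w)e_\theta}{1-\sigma}.
\]
The operator $\Pi_\eta$ annihilates both this sum and its second term.
\end{enumerate}
By (F1) and (F2), there is at most one number $v(w)$ for which $X_w-v(w)Z_w$ is rational, and it does not depend on $\eta$. Let $\mathcal O$ be the set of points of $\C\setminus\{0\}$ that have a neighborhood on which, outside a countable set, $v$ exists and agrees with a meromorphic function. This set is open, and it contains $\{|w|>1\}$ by (F3). We show that it is relatively closed.

Let $w_1\ne0$ be a limit point of $\mathcal O$. Choose $\eta$ and a disc $U$ around $w_1$ that avoids $f(L_\eta)\cup\{0\}$. Then $v(w)$ exists on an uncountable set $U'\subset U$. For some $d$, the rational function $X_w-v(w)Z_w$ has degree at most $d$ for uncountably many $w\in U'$. For these $w$, the $3(d+1)$ functions
\[
\xi^iX_w(\xi),\qquad \xi^iZ_w(\xi),\qquad \xi^i\qquad(0\le i\le d)
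\]
are linearly dependent. Form the matrix whose columns are their Taylor coefficients at $\xi_0$. Its minors of order $3(d+1)$ are analytic on $U$ and have uncountably many zeros, so they vanish identically. By Cramer's rule there is a non-trivial relation
\[
p_1(\xi,w)X_w(\xi)+p_2(\xi,w)Z_w(\xi)+p_3(\xi,w)=0,\qquad w\in U,
\]
in which the $p_i$ are polynomials in $\xi$ with coefficients analytic on $U$.

By (F2), $p_1\not\equiv0$, and $p_2(\cdot,w)=-v(w)p_1(\cdot,w)$ for $w\in U'$. Let $c_1\not\equiv0$ be a coefficient of $p_1$, and let $c_2$ be the corresponding coefficient of $p_2$. The identity $c_1p_2=c_2p_1$ holds on $U'$, and hence on $U$. So $X_w+(c_2/c_1)Z_w=-p_3/p_1$ is rational whenever $c_1(w)\ne0$, and $w_1\in\mathcal O$.

Thus $\mathcal O=\C\setminus\{0\}$, and $\psi$ extends meromorphically to this set. By Theorem~\ref{local}(a) and the identity theorem, $h=\psi\circ f$ on $H_\theta$ outside the zeros of $f$.

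Suppose that $\psi$ had a pole at $w_0\ne0$. Then $|\psi(w)|\ge c/|w-w_0|$ near $w_0$, for some $c>0$. It would follow that
\[
\frac1{|f(s)-w_0|}=O(1+|h(s)|)=O(1+|s|),\qquad \re s\le0 .
\]
In $\re s\ge0$, the function $1/(f-w_0)$ is bounded for large $|s|$. Being meromorphic on $\C$ with polynomial growth, it would be rational, which is excluded. So $\Psi$ is entire, and it is non-constant by Theorem~\ref{local}(a). Finally, a zero of $f$ in $H_\theta$ would make $\psi$ bounded near $0$, and hence $\Psi$ constant.
\end{proof}

Under a mild condition, $\Psi$ must be linear, which gives an explicit description of the service times. Let
\[
\kappa=\limsup_{|y|\to\infty}|y\,f(iy)| .
\]
This number is finite if $g$ has bounded variation. By the Riemann--Lebesgue lemma, it is zero under condition (b) of Corollary~\ref{rigid}.

\begin{theorem}\label{BV}
Suppose that $f$ is not rational and $\kappa<\infty$. Then $N$ and $R$ are independent if and only if, for some $\mu>0$ and some real $q<1$,
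\begin{equation}\label{mix}
\E e^{s(B-A)}=\frac{\mu}{\mu-s}\big(q+(1-q)f(s)\big),\qquad s\in L_0 .
\end{equation}
If $\kappa=0$, they are independent only when $F$ is exponential.
\end{theorem}

\begin{proof}
An exponential $F$ satisfies \eqref{mix} with $q=0$. Suppose that independence holds for a non-exponential $F$, and let $\Psi$ be as in Theorem~\ref{entire}. We bound its growth by L\'evy's theorem: the image of a planar Brownian motion under a non-constant analytic map is a time-changed Brownian motion. See \cite{Davis} for this theorem and its use in function theory.

We need two absolute constants. First, there is a $c_0>0$ with the following property. For $\varrho\ge4$, consider a planar Brownian motion that starts in the unit disc and runs until it reaches $|z|=\varrho$. With probability at least $c_0$, its path contains a closed curve in $\varrho/2<|z|<\varrho$ that winds around $0$. This follows from scaling and the strong Markov property at $|z|=3\varrho/4$. Second, there is a $\Lambda>1$ such that a Brownian motion started at any $s$ with $\re s<0$ and $|s|=r$ leaves the half-annulus
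\[
\{\re s<0,\ r/\Lambda<|s|<\Lambda r\}
\]
through the imaginary axis with probability greater than $1-c_0$. To see this, map the half-annulus by the logarithm onto a rectangle of height $\pi$ and length $2\log\Lambda$.

Since $f$ is meromorphic on $\C$ and not rational, there are points $s_k\to\infty$ with $|f(s_k)|>1$. They lie in $\re s<0$. Fix $\kappa'>\kappa$, and put $r=|s_k|$ and $\varrho=r/(\Lambda\kappa')$. For large $k$, we have $|1/f|\ge\varrho$ on the straight sides of the half-annulus.

Run a Brownian motion from $s_k$ until it leaves the half-annulus. Its image under $1/f$ is, after a time change, an initial piece of a Brownian motion started in the unit disc. With positive probability, the original motion exits through the imaginary axis and the image motion makes the closed curve described above. On this event the image has reached modulus $\varrho$ by the exit time, so the closed curve lies in the image of the half-annulus. On it, $|\Psi|\le1+\Lambda r/\theta$ by the bound on $h$. The maximum principle gives
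\[
\max_{|z|\le\varrho/2}|\Psi(z)|\le1+\Lambda^2\kappa'\varrho/\theta
\]
along a sequence $\varrho\to\infty$. By Cauchy's estimates and $\Psi(1)=1$,
\[
\Psi(z)=1-q+qz,\qquad |q|\le2\Lambda^2\kappa/\theta .
\]
Since $\Psi$ is not constant, $q\ne0$ and $\kappa>0$. This proves the last assertion. Also $1-q=\Psi(0)=a_0/(1-\sigma)$, so $q$ is real and $q<1$.

We now have $fM=e_\theta\,(q+(1-q)f)$. By \eqref{rec} and \eqref{D}, $M_1=fM-a_0R^*=(1-a_0)e_\theta$. Hence
\[
\E e^{sW}=a_0+M_1(s)=e_\theta(s)\,\frac{\mu-s}{\mu},\qquad \mu=\theta/a_0 .
\]
Dividing $fM$ by this expression gives \eqref{mix}.

Conversely, assume \eqref{mix}. Differentiation at $0$ gives $\E(B-A)=1/\mu-(1-q)/\lambda$, so stability means that $\nu=\mu(1-q)>\lambda$. Let $\theta\in(0,\nu)$ solve $\theta=\nu(1-f(\theta))$, and put $\omega(s)=e_\theta(s)(\mu-s)/\mu$. Then
\[
\omega(1-\beta f)=\mu^{-1}e_\theta\,\big(\nu(1-f)-s\big).
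\]
By Lemma~\ref{lindley}, $M=\beta\omega$, and therefore $f\cdot(M/e_\theta-1+q)=q$ on $L_0$. If $q=0$, then $M=e_\theta$ on a segment of $L_0$, so $T$ is exponential and independence holds. If $q\ne0$, then $q/(M/e_\theta-1+q)$ continues $f$ meromorphically to $\re s<0$, by Morera's theorem. Then \eqref{loc} holds with $\psi(w)=1-q+q/w$, and Theorem~\ref{local}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{char}]
Sufficiency is Theorem~\ref{local}(b). Necessity, with $\theta=\theta_T$, follows from Theorem~\ref{local}(a) together with Theorem~\ref{major} or Theorem~\ref{entire}.

No other value of $\theta$ can occur in \eqref{form}. Otherwise Theorems~\ref{resid} and~\ref{local}(b) would give $D_{\theta,G}=D_{\theta_T,G}$ with $\theta\ne\theta_T$. By \eqref{D}, $f$ would then be rational of degree one, and $G$ would be exponential.

Now (i) follows from Theorem~\ref{resid} and Corollary~\ref{geom}. Statement (ii) holds because a non-constant function cannot be analytic on the whole Riemann sphere, and (iii) is Theorem~\ref{entire}.
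\end{proof}

\begin{proof}[Proof of Corollary~\ref{rigid}]
Exponential service gives independence by \cite[Theorem~3]{OAH}. Suppose that independence holds for a non-exponential $F$.

Theorem~\ref{char} excludes (a) and (e). For the second sentence of (a), note that a meromorphic extension of $f$ is analytic at $0$, so $A$ has an exponential moment by Landau's theorem. If $f$ is rational, Theorem~\ref{rational}(a) excludes (b), (c) and (d). If $f$ is not rational, Theorem~\ref{BV} excludes (b).

It remains to exclude (c) for non-rational $f$. Here $\kappa<\infty$, so the proof of Theorem~\ref{BV} gives $1/f=(h-1+q)/q$ on $H_\theta$. Thus, for $0<\eta<\theta$, the function $1/f$ is analytic and $O(1+|s|)$ on $\re s\le\eta$. On $\re s\ge\eta$,
\[
\re\big(sf(s)\big)=\int_{(0,\infty)}\re(1-e^{-st})\,(-dg(t))\ge\int_{(0,\infty)}(1-e^{-\eta t})\,(-dg(t))>0 .
\]
So $1/f$ is entire and $O(1+|s|)$. It is therefore a polynomial, a contradiction.
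\end{proof}

\section{Summary}\label{summ}

We studied the independence of the queue length and the residual inter-arrival time at departures, for FCFS queues that satisfy \eqref{standing}. Of the three G/M/1 results of \cite{OAH} recalled in the introduction, the independence extends exactly to the queues of Theorem~\ref{char}. The formula for the residual law extends with it, and the geometric law fails in each of these queues. For the inter-arrival distributions of Corollary~\ref{rigid}, no extension is possible.

Two questions are not settled here. First, the characterization concerns pairs $(G,F)$. In terms of $G$ alone, the existence of a non-exponential $F$ also involves the positivity of a candidate service distribution, and for rational $G^*$ a gap remains between the two conditions of Theorem~\ref{rational}. Second, we have not treated inter-arrival distributions without a density.

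\end{document}
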